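# Approximate Bilinear Algorithms with Far Fewer Nonzero Coefficients than Any Exact One

Claude

*Autonomous unpublished manuscript*

**Abstract** — We compare approximate (APA) and exact bilinear algorithms by their number of nonzero coefficients. For a single bilinear form, polynomial order $h$ reduces this number by a factor of at most $h+1$. We prove that this bound is sharp for every $h$ over the real and complex numbers. Over any field and for infinitely many $n$, we prove that some bilinear form with coefficients 0 and 1 has an approximate formula of size $n$, while every exact arithmetic formula for it has size at least $n\cdot 2^{(\log_2 n)^{1/3}/4}$. Thus formula size and border formula size can differ by more than any polylogarithmic factor. The forms are not explicit, and the lower bounds do not cover circuits that reuse intermediate results.

## INTRODUCTION

In 1979, Bini et al. found that matrix multiplication can be accelerated by admitting an error that vanishes with a parameter (see [1]). How much such a passage to the limit can save has been a basic question of algebraic complexity ever since. The survey [2] describes its present state.

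Smirnov [3] describes his algorithm for 4 x 4 matrices by three numbers: length 46, polynomial order 3, and 352 nonzero coefficients. The length counts only products of linear forms. The last number measures, up to a constant factor, all the arithmetic of the algorithm as it is written. We study how this number depends on the order.

Fix a field $F$ and a bilinear map with outputs $\sum_{j,k}L_{ijk}a_jb_k$.

**Definition**. Laurent polynomials $\gamma_i^t,\alpha_j^t,\beta_k^t\in F[x,x^{-1}]$, $t=1,\dots,T$, form an *approximate algorithm* of length $T$ for this map if, for every $i$,

$$\sum_{t=1}^{T}\gamma_i^t\Big(\sum_j\alpha_j^ta_j\Big)\Big(\sum_k\beta_k^tb_k\Big)=\sum_{j,k}L_{ijk}a_jb_k+O(x).$$

Its *polynomial order* is the least $h\ge0$ such that all $x^h\gamma_i^t\alpha_j^t\beta_k^t$ are polynomials. Its *weight* is the number of nonzero coefficients $\gamma_i^t,\alpha_j^t,\beta_k^t$. The algorithm is *exact* if its coefficients do not depend on $x$.

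As in [3], a coefficient counts once however many monomials it has, since it becomes one number when $x$ is given a value.

Our examples have one output, so they are bilinear forms $f$. Let $W(f)$ be the least weight of an exact algorithm for $f$, and let $W_h(f)$ be the least weight at order at most $h$. Up to a constant factor, $W(f)$ is the least number of nonzero entries in a factorization of the matrix of $f$ into two factors. This is also its depth-2 linear circuit size (see [4]). Extraction of the constant term, as in Bini [5], gives

$$W(f)\le(h+1)\,W_h(f). \tag{1}$$

Indeed, absorb $\gamma^t$ into $\alpha^t$. Move a power of $x$ between the two factors so that $\beta^t$ is a polynomial vector not divisible by $x$. Then $x^h\alpha^t$ is a polynomial vector. The constant term of the $t$-th product is therefore a sum of $h+1$ products, none of larger weight.

We also consider arbitrary *formulas*. These are binary trees with operations $+,-,\times,/$ whose leaves are variables or constants. The *size* is the number of leaves. An approximate formula has constants in $F(x)$ and computes $f+O(x)$. The least size of such a formula is the *border formula size* of $f$. An approximate algorithm of weight $w$ for a form is an approximate formula of size at most $2w$.

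Gaps between exact and approximate length were studied in [6], and upper bounds on the order were obtained in [7, 8]. Approximation adds much power to two models that cannot compute all polynomials exactly: branching programs of width 2 [9] and depth-3 circuits of top fan-in 2 [10]. It is also known that products of two matrices with prescribed supports need not form a closed set [11]. We know of no earlier unbounded separation for the weight of bilinear algorithms or for the size of unrestricted formulas.

**Theorem 1**. *Let $F=\mathbb R$ or $\mathbb C$. Let $d\ge2$ and $1\le K\le2^{d-1}$ be integers, and put $P=2^{48d^3+3d}$. There is a bilinear form $f$ such that, for every $h\ge0$,*

$$\frac{K}{h+1}\,P\;\le\;W_h(f)\;\le\;\Big\lceil\frac{K}{h+1}\Big\rceil(1+2^{-d})\,P .$$

*In particular, for every $h$ the supremum of $W(f)/W_h(f)$ over nonzero bilinear forms equals $h+1$.*

**Theorem 2**. *Let $F$ be any field. For infinitely many $n$ there is a bilinear form $f$ in fewer than $n$ variables, with coefficients in $\{0,1\}$, that has the following properties.*

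1. *It has an approximate algorithm of weight at most $n/2$ whose polynomials have coefficients in $\{-1,0,1\}$. Hence its border formula size is at most $n$.*
2. *The weight of every exact algorithm for $f$ and the size of every exact formula for $f$ over $F$ are at least $n\cdot2^{(\log_2n)^{1/3}/4}$.*

The form in both theorems is a sum of $K$ parts. Our algorithm stores a coefficient of every part in one number $\sum_ix^iy_i$. Before the digit $y_j$ can be read, the preceding digits must be subtracted, while the following digits vanish in the limit. We arrange that preceding digits are cheap to subtract and following digits are expensive. The lower bound shows that no exact algorithm, of whatever structure, avoids this expense.

Several tools are borrowed. Lemma 1 is a version of the known fact that comparison of integers has a threshold representation with small weights (see [12]). The chain of inequalities in Lemma 2 is modeled on Csirmaz's bound for secret sharing [13]. Transcendence degree was applied to formula size by Kalorkoti [14]. Lemma 3 combines the tree splitting of Brent [15] with the Taylor expansion of Strassen [16].

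## ALGORITHM

Fix $d\ge2$ and $1\le K\le2^{d-1}$. From now on $i$ and $j$ run over $0,\dots,K-1$. Put

$$m=16d^3,\qquad g=4d^2,\qquad n_1=2^m,\qquad n_2=2^{3d},\qquad n_3=2^{m/2}.$$

Then $P=2^{2m}n_1n_2$.

**Lemma 1**. *There are subsets $R_i,Q_j$ of a set of size $2m$, each of size $m$, such that*

$$|R_i\cap Q_j|\le m/2-g\quad(i<j),\qquad\quad |R_i\cap Q_j|\ge m/2+g\quad(i\ge j).$$

*Proof*. Let $\rho=16d^2$. For each binary word $\nu$ of length less than $d$, choose independent uniform vectors $\sigma_\nu,\tau_\nu\in\{-1,1\}^\rho$.

To a number with $d$ binary digits, most significant first, we assign two vectors $r,q\in\{-1,1\}^m$. Each has $d$ blocks of length $\rho$. Let $\nu$ consist of the first $l-1$ digits. The $l$-th blocks of $(r,q)$ are $(\sigma_\nu,\tau_\nu)$ if the $l$-th digit is 0, and $(\tau_\nu,-\sigma_\nu)$ if it is 1.

Let $r_i$ be the vector $r$ of the number $2i+1$, and let $q_j$ be the vector $q$ of the number $2j$. These two numbers are distinct. The block of their first differing digit contributes $\rho$ to $\langle r_i,q_j\rangle$ if $i\ge j$, and $-\rho$ if $i<j$.

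Every other block pairs two independent vectors, and different blocks are independent. So the remaining contribution is a sum of $(d-1)\rho$ independent signs. By Hoeffding's inequality, its absolute value exceeds $\rho/2$ with probability at most $2e^{-\rho/(8d)}=2e^{-2d}$. Since $2K^2e^{-2d}<1$, there is a choice for which this happens for no pair $i,j$.

In the set $\{1,\dots,m\}\times\{-1,1\}$, let $R_i$ and $Q_j$ be the graphs of $r_i$ and $q_j$. Then $|R_i\cap Q_j|=(m+\langle r_i,q_j\rangle)/2$, and $\rho/4=g$. ∎

Regard $R_i$ and $Q_j$ as sets of coordinates of the cube $\{0,1\}^{2m}$. For a set $X$ of coordinates, an *$X$-face* is a maximal set of points that agree outside $X$. We write $[z]_j$ for the $Q_j$-face through a point $z$, and $z|R_i$ for the restriction of $z$ to $R_i$.

The indices $u,v,e$ take $n_1,n_2,n_3$ values respectively. The variables are $a_{z,u}$, where $z$ is a point, and $b_{j,C,v,e}$, where $C$ is a $Q_j$-face. Their number is $2^{2m}n_1+K2^mn_2n_3<P$. The form depends on parameters $y_{i,\zeta,u,v}\in F$, where $\zeta\in\{0,1\}^{R_i}$. Put

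$$A_{i,v}(z)=\sum_uy_{i,\,z|R_i,\,u,v}\;a_{z,u},\qquad B_{j,v}(z)=\sum_eb_{j,[z]_j,v,e},$$

$$f_{ij}=\sum_{z,v}A_{i,v}(z)B_{j,v}(z),\qquad f_y=\sum_jf_{jj}.$$

The algorithm for $f_y$ is the identity

$$\sum_{z,v}\Big(\sum_ix^iA_{i,v}(z)\Big)\Big(\sum_jx^{-j}B_{j,v}(z)\Big)-\sum_{i<j}x^{i-j}f_{ij}\;=\;f_y+\sum_{i>j}x^{i-j}f_{ij}. \tag{2}$$

Its right side is $f_y+O(x)$. The corrections $f_{ij}$ on the left are computed as follows. Both $z|R_i$ and $[z]_j$ are constant on any $(Q_j\setminus R_i)$-face $E$. Choosing a point $z_E$ in each such face, we have

$$f_{ij}=\sum_{E,u}\Big(\sum_{z\in E}a_{z,u}\Big)\Big(\sum_vy_{i,\,z_E|R_i,\,u,v}\,B_{j,v}(z_E)\Big). \tag{3}$$

The algorithm (2), (3) has order at most $K-1$. If all parameters are 0 or 1, its polynomials have coefficients in $\{-1,0,1\}$.

We now count the weight. The first sum in (2) has $2^{2m}n_2$ products, each of weight at most $1+n_1+Kn_3$. Since $(1+Kn_3)/n_1\le2^{d-m/2}$, their total weight is at most $(1+2^{-d-1})P$.

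For $i<j$, Lemma 1 gives $|Q_j\setminus R_i|\ge m/2+g$. So there are at most $2^{2m-g}/n_3$ faces $E$, and the weight of (3) is at most

$$n_1\Big(2^{2m}+\frac{2^{2m-g}}{n_3}(1+n_2n_3)\Big)\le\Big(\frac1{n_2}+2^{1-g}\Big)P\le2^{1-3d}P.$$

There are fewer than $2^{2d-3}$ pairs $i<j$. Hence the whole algorithm has weight at most $(1+2^{-d})P$.

To obtain order at most $h$, divide the indices $0,\dots,K-1$ into $\lceil K/(h+1)\rceil$ intervals of at most $h+1$ indices. Apply (2) with $i,j$ restricted to each interval in turn. For every field and all parameters, this gives

$$W_h(f_y)\le\Big\lceil\frac K{h+1}\Big\rceil(1+2^{-d})P. \tag{4}$$

## LOWER BOUNDS

Consider an exact algorithm for $f_y$, and absorb each $\gamma^t$ into $\alpha^t$. Let $w_\alpha$ and $w_\beta$ be the numbers of nonzero coefficients $\alpha$ and $\beta$. Some value of the index $e$ carries at most $w_\beta/n_3$ nonzero coefficients $\beta^t_{j,C,v,e}$. We keep only this value and omit it from the notation. Comparison of coefficients gives

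$$\sum_t\alpha^t_{z,u}\,\beta^t_{j,[z]_j,v}=y_{j,\,z|R_j,\,u,v}. \tag{5}$$

For an $R_j$-face $\Omega$, let $s_{j,\Omega}$ be the number of nonzero $\beta^t_{i,C,v}$ with $i\le j$ and $C\cap\Omega\ne\emptyset$. A $Q_i$-face meets exactly $2^{|Q_i\setminus R_j|}$ of the $R_j$-faces. For $i\le j$, this is at most $2^{-g}n_3$ by Lemma 1. Therefore

$$\sum_{j,\Omega}s_{j,\Omega}\le K2^{-g}w_\beta . \tag{6}$$

We use two measures $H$ of information. One is the transcendence degree of a finite collection of numbers over $\mathbb Q$. The other is the Shannon entropy, in bits, of a finite collection of random variables. Both are monotone and submodular, and both vanish on the empty collection. Put $H(X\mid Z)=H(X,Z)-H(Z)$. In both cases this quantity is nonnegative, is subadditive in $X$, and does not increase when $Z$ is enlarged.

Let $Y_j$ be the collection of parameters with first index $j$, and let $Y_{<j}=(Y_0,\dots,Y_{j-1})$. Let $Y_j(z)$ consist of the $y_{j,\,z|R_j,\,u,v}$ for all $u,v$.

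**Lemma 2**. *Suppose that the value of $H$ on every set of parameters is the size of that set. Let collections $U(z)$ and $V_j(z)$ satisfy*

$$H\big(Y_j(z)\mid U(z),V_j(z)\big)=0\quad(j\ge0),\qquad H\big(V_{j-1}(z)\mid V_j(z)\big)=0\quad(j\ge1).$$

*For an $R_j$-face $\Omega$, let $V_j(\Omega)=(V_j(z))_{z\in\Omega}$. Then*

$$\sum_zH(U(z))+\sum_{j,\Omega}H(V_j(\Omega))\ge KP.$$

*Proof*. Fix $z$, and put $U=U(z)$ and $Z_j=(V_j(z),Y_{<j})$. The first condition gives

$$H(U\mid Z_j)=H(U,Y_j(z)\mid Z_j)=H(Y_j(z)\mid Z_j)+H(U\mid Z_j,Y_j(z)).$$

For $j<K-1$, the second condition gives $H(Z_j,Y_j(z)\mid Z_{j+1})=0$. So the last term is at least $H(U\mid Z_{j+1})$. For $j=K-1$ it is nonnegative. Summing over $j$, we get

$$H(U(z))\ge\sum_jH\big(Y_j(z)\mid V_j(z),Y_{<j}\big). \tag{7}$$

As $z$ runs over an $R_j$-face $\Omega$, the restriction $z|R_j$ takes all $2^m$ values. Thus the collections $Y_j(z)$ make up all of $Y_j$, and

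$$\sum_{z\in\Omega}H\big(Y_j(z)\mid V_j(z),Y_{<j}\big)\ge H\big(Y_j\mid V_j(\Omega),Y_{<j}\big)\ge2^mn_1n_2-H(V_j(\Omega)).$$

For each $j$, the $2^m$ faces $\Omega$ partition the cube. Summing (7) over $z$ completes the proof. ∎

*Proof of Theorem 1*. Choose the parameters algebraically independent over $\mathbb Q$, and let $H$ be the transcendence degree. Let $U(z)$ consist of all nonzero $\alpha^t_{z,u}$. Let $V_j(z)$ consist of all nonzero $\beta^t_{i,[z]_i,v}$ with $i\le j$.

By (5), Lemma 2 applies. Also $\sum_zH(U(z))\le w_\alpha$ and $H(V_j(\Omega))\le s_{j,\Omega}$. With (6) we obtain

$$KP\le w_\alpha+K2^{-g}w_\beta\le w_\alpha+w_\beta .$$

Thus $W(f_y)\ge KP$. The bounds on $W_h$ follow from (1) and (4). For the last assertion, take $K=h+1$ and let $d\to\infty$. ∎

When the parameters are 0 and 1, we use entropy. It does not suffice to apply it to the coefficients themselves, because one element of an infinite field may contain many bits. We replace them by discrete data with the help of the following result of Rónyai, Babai and Ganapathy [17].

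*Over any field, $N$ polynomials of degree at most $D$ in $s$ variables have at most $\binom{ND+s}{s}\le(ND+1)^s$ zero patterns.*

Here the zero pattern of a point is the set of those polynomials that vanish at it.

**Proposition 1**. *There is an absolute constant $c>0$ with the following property. For every field $F$, every sufficiently large $d$, and $K=2^{d-1}$, some choice of parameters in $\{0,1\}$ gives $W(f_y)\ge cKP/\log P$.*

*Proof*. For each choice of $y$, fix an exact algorithm of least weight, together with a value of $e$ as above. Let $w$ be the maximum of $P$ and all these weights. By (1) and (4), $w\le2KP\le P^2$, so we may number the products by $t\le P^2$.

Let the parameters be independent uniform bits. The algorithm becomes random, and $H$ will be the entropy. We use the usual prefix-code bound. If a random variable is described by $s$ letters from an alphabet of size $P^{O(1)}$, where $s$ may be random, then its entropy is $O((\mathbb Es+1)\log P)$.

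*Definition of $V_j(z)$.* Put $D=Kn_2$. For a fixed $z$, list the vectors $(\beta^t_{j,[z]_j,v})_t$ in lexicographic order of $(j,v)$, and call them $\beta_1,\dots,\beta_D$. Let $I\subseteq\{1,\dots,P^2\}$, and let $\eta$ be a binary word of length $l\le D$. Call the pair $(I,\eta)$ *feasible* if some vector $\xi$ over $F$ with support in $I$ satisfies

$$\langle\xi,\beta_1\rangle=\eta_1,\quad\dots,\quad\langle\xi,\beta_l\rangle=\eta_l. \tag{8}$$

Let $V_j(z)$ be the set of feasible pairs with $|I|\le D$ and $l\le(j+1)n_2$, regarded as one random variable. It determines $V_{j-1}(z)$.

*Definition of $U(z)$.* Fix $u$, and let $I$ be the support of $(\alpha^t_{z,u})_t$. Let $\eta$ be the word of length $D$ formed by the right sides of (5). By (5), every prefix of $\eta$ is feasible with this $I$.

Call a position $l$ *free* if both extensions of $\eta_1\dots\eta_{l-1}$ by one bit are feasible with $I$. At a free position, the restriction of $\beta_l$ to $I$ lies outside the span of the preceding restrictions. So there are at most $|I|$ free positions.

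If $|I|\le D$, record $I$ and the successive bits of $\eta$ at the free positions. If $|I|>D$, record $I$ and all of $\eta$. In both cases the record has at most $2|I|$ letters. Let $U(z)$ consist of the records for all $u$. Then

$$\sum_zH(U(z))=O\big((w+2^{2m}n_1)\log P\big)=O(w\log P).$$

From $U(z)$ and $V_j(z)$ we recover the first $(j+1)n_2$ bits of each word $\eta$. This is clear if $|I|>D$. Otherwise we proceed bit by bit, taking the only feasible extension or, if both are feasible, the next recorded bit. Thus $Y_j(z)$ is determined, and Lemma 2 applies.

*Entropy of $V_j(\Omega)$.* Put $s=s_{j,\Omega}$. First record the positions of the $s$ nonzero coefficients counted by $s_{j,\Omega}$. This takes $s$ letters.

The solvability of (8) is determined by which minors of its augmented matrix vanish. Once the positions are fixed, these minors are fixed polynomials of degree at most $D$ in the $s$ nonzero values. Over all $z\in\Omega$, all $I$ with $|I|\le D$, and all words of length at most $(j+1)n_2$, their number is

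$$N\le2^m(P^2+1)^D\,2^{D+1}\,2^{2D+1}=P^{O(D)}.$$

So there are $P^{O(Ds)}$ zero patterns, and $O(Ds)$ more letters determine $V_j(\Omega)$. By (6),

$$\sum_{j,\Omega}H(V_j(\Omega))=O\big((DK2^{-g}w+K2^m)\log P\big)=O(w\log P),$$

since $DK\le2^{5d}\le2^g$.

Lemma 2 now gives $KP=O(w\log P)$, with an absolute implied constant. For large $d$ this forces $w>P$, so $w=W(f_y)$ for some $y$. ∎

It remains to pass from bilinear algorithms to arbitrary formulas.

**Lemma 3**. *If a bilinear form $f$ over an infinite field has an exact formula of size $s\ge2$, then $W(f)=O(s\log s)$.*

*Proof*. Choose a point at which all divisors in the formula are defined and nonzero. Expand every subformula in a Taylor series at this point. The quadratic part of the expansion of $f$ is $f$ itself, written in the shifted variables.

Consider any formula with $k$ variable leaves whose divisors are nonzero at the point. We express its quadratic part as a sum of products of linear forms. If $k\le1$, at most one product in one variable is needed.

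Let $k\ge2$. Descend from the root, always to a child with the larger number of variable leaves. We reach a subformula $G$ that has between $k/3$ and $2k/3$ of them. Write the formula as $\Phi(G)$, and let $G=G_0+G_1+G_2+\cdots$ be the expansion by degrees. The quadratic part of $\Phi(G)$ is

$$\big(\Phi(G_0)\big)_2+\lambda G_2+G_1\,(\ell+\mu G_1).$$

Here $\lambda,\mu$ are constants, and $\ell$ is a linear form in the variables that occur outside $G$. The last term is a product of two linear forms, each in at most $k$ variables. The first two terms come from formulas that share the $k$ variable leaves between them, and we treat them recursively.

The recursion has $O(\log s)$ levels, and each level contributes $O(s)$ nonzero coefficients. Finally, keep the part of each product that is bilinear in $a$ and $b$. This replaces it by at most two products without increasing the total number of coefficients in the linear forms. ∎

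*Proof of Theorem 2*. Take $d$ large, $K=2^{d-1}$ and $n=4P$. Apply Proposition 1 to the algebraic closure of $F$, and let $f=f_y$. The algorithm (2), (3) has weight at most $2P$, which proves the first assertion.

Every exact algorithm has weight at least $cKP/\log P$. By Lemma 3, the size $s$ of an exact formula satisfies $s\log s\ge c'KP/\log P$. Either $s>KP$ or $\log s\le2\log P$. In both cases $s\ge c''KP/\log^2P$, where $c',c''>0$ are absolute constants.

Both lower bounds are therefore at least a constant times $n\,2^d/d^6$. On the other hand, $\log_2n\le49d^3$, so $(\log_2n)^{1/3}/4\le0.92\,d$. The second assertion follows for all large $d$. ∎

## DISCUSSION

For the forms of Theorem 1, the product $(h+1)W_h$ stays within a constant factor of $KP$ for all $h<K$. So the saving is proportional to the order. Smirnov [3] observes that a higher order leaves fewer precise digits. For our forms, a cost in precision is unavoidable even for numerical solutions that do not come from polynomials. As in [3], let the objective function $S$ be the sum of squared errors in the coefficients of the computed form.

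**Proposition 2**. *Fix a set of $2^p$ real numbers, and let $P\le w\le P^2$. Suppose that for every choice of parameters in $\{0,1\}$ there are numerical coefficients $\gamma,\alpha,\beta$ for $f_y$ with $S<1/4$. Suppose that at most $w$ of them are nonzero and that these lie in the fixed set. Then $w\,(p+\log P)\ge cKP$ for an absolute constant $c>0$.*

*Proof*. Take uniform random parameters, delete the products with $\gamma^t=0$, and choose $e$ as before, so that (6) holds. Let $U(z)$ list the positions and values of the nonzero $\alpha^t_{z,u}$, with the corresponding $\gamma^t$. Let $V_j(z)$ list the positions and values of the nonzero $\beta^t_{i,[z]_i,v}$ with $i\le j$. Since $S<1/4$, these lists determine $Y_j(z)$ by rounding. Each item takes $O(p+\log P)$ bits. By (6), the left side in Lemma 2 is $O(w(p+\log P))$. ∎

Thus, for $K=2^{d-1}$ and large $d$, weight $O(P)$ for all these forms requires numbers whose bit length is at least a constant times $K$.

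The results have three limits. The parameters are generic or obtained by a counting argument, so we prove nothing about matrix multiplication itself. The lower bounds concern weight and formula size, and they do not apply when common subexpressions are computed only once. The gap in Theorem 2 is $n^{o(1)}$, so it does not decide whether formula size is polynomially bounded in border formula size. We do not know whether a gap $n^{\varepsilon}$ is possible. The exponent $1/3$ comes from the value $m=16d^3$ in Lemma 1.
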